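\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsg}{\epsilon_g}
\newcommand{\epsH}{\epsilon_H}

\title{Objective Perturbation for Smooth Nonconvex ERM:\\ Optimal Private Second-Order Solutions without a Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that objective perturbation remains differentially private for smooth nonconvex losses once the weight of its quadratic regularizer is made random. This yields approximate second-order solutions of ERM with no Lipschitz condition on the Hessian. For bounded losses, we prove that the sample complexity under $\eps$-DP is $\Theta(d(\epsg^{-1}+\epsH^{-1})/\eps)$, with no logarithmic factors. If the curvature condition must hold on a ball of any fixed radius, the curvature term is optimal under $(\eps,\delta)$-DP too.
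\end{abstract}

\section{Introduction}
A differentially private (DP) learner with a nonconvex loss should avoid saddle points as well as points with a large gradient. To our knowledge, every existing guarantee of this kind assumes a Lipschitz Hessian, and its sample size grows without bound with the Lipschitz constant $M$. We remove this assumption and determine how many samples are needed without it.

For $f:\R^d\to\R\cup\{+\infty\}$, we use the usual solution concept and a stronger one.

\begin{definition}[$(\epsg,\epsH)$-2S]
A point $w$ is an $(\epsg,\epsH)$-2S if $\|\nabla f(w)\|\le\epsg$ and $\lambda_{\min}(\nabla^2f(w))\ge-\epsH$. It is an $(\epsg,\epsH)$-2S \emph{of radius} $\rho\in(0,\infty]$ if $f(w)<\infty$ and, for some $g$ with $\|g\|\le\epsg$,
\begin{equation}\label{eq:2s}
f(v)\ge f(w)+g^T(v-w)-\frac{\epsH}{2}\|v-w\|^2\qquad\text{whenever }\|v-w\|\le\rho .
\end{equation}
\end{definition}

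If $f$ is $C^2$ near $w$, then \eqref{eq:2s} forces $g=\nabla f(w)$ and implies the usual condition. Conversely, if the Hessian is $M$-Lipschitz, Taylor's theorem shows that an $(\epsg,\epsH/2)$-2S is an $(\epsg,\epsH)$-2S of radius $3\epsH/(2M)$. Without a bound on $M$, the usual condition guarantees no fixed radius. Our algorithms achieve $\rho=\infty$.

\begin{definition}[ERM]
For a dataset $D=(x_1,\dots,x_n)$, a loss $\ell$, and a public regularizer $r$, the empirical risk is
\[
f(w)=f_D(w):=\frac1n\sum_{i=1}^n\ell(w,x_i)+r(w).
\]
\end{definition}

Private second-order solutions were first studied in \cite{WCX,WX}. Gao and Wright \cite{GW} assume bounded losses, gradients, and Hessians, treat the two tolerances separately, and state the sample complexity $\sqrt d\,\tilde O(\max(\epsg^{-2},\epsg^{-1}\epsH^{-2},\epsH^{-7/2}))$. (This paragraph suppresses privacy parameters.) For an $(\alpha,\sqrt{M\alpha})$-2S, Ganesh et al.\ \cite{GLOT} use $\tilde O(\sqrt d\,\alpha^{-3/2})$ samples. Lowy et al.\ \cite{LUW} use $\tilde O(d^{2/3}\alpha^{-1})$, with an exponential-time warm start. The curvature error thus decays like $n^{-1/3}$ and $n^{-1/2}$, respectively. One can reach $\tilde O(d/n)$ by running the exponential mechanism on a fine net, but the net depends on $M$ and the sample size still diverges with it. In the non-private setting, Guan and So \cite{GS} dispense with $M$ by weakening the solution concept.

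Objective perturbation \cite{CMS,KST} releases the minimizer of the risk plus a fixed quadratic and a random linear term. Its classical analysis relies on convexity. The closest work to ours is that of Neel et al.\ \cite{NRVW}, who treat nonconvex losses on a \emph{discrete}, well-separated domain by shifting the noise so that the minimizer is preserved. We borrow that idea. On a continuous domain the shift is no longer a piecewise translation, and our main lemma shows that it never decreases volume. Cortild and Cartis \cite{CC} also perturb the objective by a random quadratic form, and Watkins and Arora \cite{WA} analyze gradient descent on perturbed objectives. To our knowledge, neither gives second-order guarantees for nonconvex losses.

We make the following contributions.
\begin{itemize}
\item Objective perturbation with a random regularization weight is $\eps$-DP for all losses with bounded gradient and Hessian, and for arbitrary public regularizers and constraints. If a ball containing a minimizer is known, one call to a non-private global solver makes the gradient, negative curvature, and excess risk all $O(d/(n\eps))$.
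\item For generalized linear losses, convex or not, a Gaussian variant improves all three errors to $O(\sqrt{d\log(1/\delta)}/(n\eps))$. This class includes the model used in the main experiments of \cite{GW}.
\item For losses in $[0,B]$ with Hessians bounded by $B_H$, a two-phase method needs no knowledge of a minimizer. Together with a matching lower bound, it shows that the $\eps$-DP sample complexity of an $(\epsg,\epsH)$-2S is
\[
\Theta\left(\frac d\eps\max\left(\frac{\sqrt{BB_H}}{\epsg},\frac{B_H}{\epsH}\right)\right).
\]
\item For solutions of any positive radius, the second term is necessary under $(\eps,\delta)$-DP too. With Lipschitz Hessians, the dependence on dimension therefore jumps from $\sqrt d$ to $d$ when the radius grows from $\epsH/M$ to a large constant times $\epsH/M$.
\end{itemize}

Section~\ref{sec:prelim} lists the assumptions. Section~\ref{sec:alg} presents the basic, Gaussian, and two-phase algorithms. Section~\ref{sec:lower} proves the lower bounds. Proofs of lemmas are in Appendix~\ref{app:proofs}.

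\section{Preliminaries}\label{sec:prelim}
Appendix~\ref{app:dp} recalls the facts about privacy that we use. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The following assumption holds throughout.

\begin{assumption}\label{as:main}
Each $\ell(\cdot,x)$ is $C^2$ on $\R^d$, with $\|\nabla\ell(w,x)\|\le B_g$ and $\|\nabla^2\ell(w,x)\|\le B_H$ for positive constants $B_g,B_H$. The function $r:\R^d\to\R\cup\{+\infty\}$ does not depend on the data. It is lower semicontinuous, bounded below, and finite somewhere.
\end{assumption}

Each of the next two assumptions is used only where it is named.

\begin{assumption}\label{as:rank}
Each $\ell(\cdot,x)$ depends on $w$ only through its orthogonal projection onto a subspace $V_x$ of dimension at most $k$, where $k\ge1$. Generalized linear losses have $k=1$.
\end{assumption}

\begin{assumption}\label{as:bounded}
We have $0\le\ell(w,x)\le B$ for all $w$ and $x$.
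\end{assumption}

Under Assumption~\ref{as:bounded} we may take $B_g=\sqrt{2BB_H}$, since a gradient step of size $1/B_H$ decreases $\ell$ by at least $\|\nabla\ell\|^2/(2B_H)$.

For a radius $R>0$ and a failure probability $\zeta\in(0,1]$, put
\begin{equation}\label{eq:sens}
\Delta_H=\frac{2B_H}{n},\qquad \Delta_g=\frac{2B_g}{n}+\Delta_HR,\qquad m=d+\log\frac3\zeta .
\end{equation}
For $\lambda>0$, define the Moreau envelope of $f$ and the \emph{gap} at a point $z$ by
\[
e_\lambda(z)=\inf_w\Big(f(w)+\frac\lambda2\|w-z\|^2\Big),\qquad
\gamma_\lambda(z)=e_{2\lambda}(z)-e_{\lambda/2}(z).
\]
Both are finite. A small gap means that little is gained by searching farther from $z$.

\section{Algorithms and their Properties}\label{sec:alg}
All of our methods use Algorithm~\ref{alg:op}. They differ in the noise distribution and in the choice of center.

\begin{algorithm}[!htb]
\caption{Nonconvex objective perturbation (general form)}\label{alg:op}
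\begin{algorithmic}
\State \textbf{Given:} center $z$, radius $R$, noise distribution
\State Sample a symmetric matrix $Q$ and a vector $b$, independently
\State Set $F(w)=f(w)+\frac12(w-z)^TQ(w-z)-b^T(w-z)$
\State \textbf{return} a global minimizer $\hat w$ of $F$ over $\|w-z\|\le R$
\end{algorithmic}
\end{algorithm}

Ties are broken lexicographically, so $\hat w$ is a Borel function of $(Q,b)$. If $r=+\infty$ on the whole ball, which does not depend on the data, we return $z$.

The matrix $Q$ has to be random. For fixed $Q$, an interior point at which $\nabla^2f+Q$ has a negative eigenvalue is never returned, and one record can create or remove a region of such points. With random $Q$, we can compare a run on $D$ to a run on a neighbor $D'$ that uses a slightly larger $Q$. The two objectives then differ by a \emph{convex} function, although neither is convex. The following lemma handles this situation.

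\begin{lemma}\label{lem:key}
Let $u:\R^d\to\R\cup\{+\infty\}$ be lower semicontinuous, with $\{u<\infty\}$ nonempty and bounded. Let $w_u(b)$ be the lexicographically first minimizer of $u(w)-b^Tw$. If $\phi:\R^d\to\R$ is convex and $C^2$, then for every Borel function $\psi\ge0$,
\[
\int\psi\big(w_u(b),\,b+\nabla\phi(w_u(b))\big)\,db\le\int\psi\big(w_{u+\phi}(b),\,b\big)\,db .
\]
\end{lemma}

The proof applies the area formula on a contact set, as in the Alexandrov--Bakelman--Pucci estimate \cite[Chapter~3]{CaCa}.

Accuracy follows from a deterministic statement in the spirit of the Borwein--Preiss variational principle \cite{BP}.

\begin{lemma}\label{lem:output}
Suppose that, for some $\lambda>0$,
\begin{equation}\label{eq:noise}
\lambda I\preceq Q\preceq\tfrac32\lambda I,\qquad \|b\|\le\lambda R/8,
\end{equation}
and that the center satisfies
\begin{equation}\label{eq:center}
\gamma_\lambda(z)\le\lambda R^2/16 .
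\end{equation}
Then $\hat w$ is a $(\frac74\lambda R,\frac74\lambda)$-2S of infinite radius. If $f$ has a global minimizer within distance $R/4$ of $z$, then \eqref{eq:center} holds, and \eqref{eq:noise} also gives $f(\hat w)-\min f\le4\lambda R^2$.
\end{lemma}

\subsection{Random Regularization Weight}
Fix $\lambda>0$. The basic version draws a standard exponential variable $\xi$ and uses
\begin{equation}\label{eq:pure}
Q=\Big(\lambda+\frac{2\Delta_H}{\eps}\xi\Big)I,\qquad
b\text{ with density }p(b)\propto\exp\Big(-\frac{\eps\|b\|}{2\Delta_g}\Big).
\end{equation}
We begin with privacy.

\begin{theorem}\label{thm:pure}
For all $z$, $R$, and $\lambda$, Algorithm~\ref{alg:op} with noise \eqref{eq:pure} is $\eps$-DP.
\end{theorem}
\begin{proof}
Translate so that $z=0$. Let $D'$ be obtained from $D$ by replacing $x$ with $x'$. Let $u_{D,t}$ equal $f_D+\frac t2\|\cdot\|^2$ on the ball and $+\infty$ elsewhere. Then $u_{D',t+\Delta_H}=u_{D,t}+\phi$, where
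\[
\phi(w)=\frac{\ell(w,x')-\ell(w,x)}{n}+\frac{\Delta_H}{2}\|w\|^2 .
\]
By \eqref{eq:sens}, $\phi$ is convex and $\|\nabla\phi\|\le\Delta_g$ on the ball. Hence $p(b)\le e^{\eps/2}p(b+\nabla\phi(w))$ for every $w$ in the ball.

For a Borel set $A$, let $P_{D,t}(A)$ be the probability of $\hat w\in A$ given $Q=tI$. Lemma~\ref{lem:key} with $u=u_{D,t}$ and $\psi(w,b)=1_A(w)p(b)$ gives
\[
P_{D,t}(A)\le e^{\eps/2}\int1_A(w_u(b))\,p\big(b+\nabla\phi(w_u(b))\big)\,db
\le e^{\eps/2}P_{D',t+\Delta_H}(A).
\]
The density $q$ of the weight satisfies $q(t)\le e^{\eps/2}q(t+\Delta_H)$ for all real $t$. Therefore
\[
\int q(t)P_{D,t}(A)\,dt\le e^{\eps}\int q(t+\Delta_H)P_{D',t+\Delta_H}(A)\,dt
=e^\eps\int q(t)P_{D',t}(A)\,dt .
\]
The ordered pair $(D,D')$ was arbitrary.
\end{proof}

\begin{theorem}[Accuracy of the basic algorithm]\label{thm:basic}
Let $R\ge B_g/B_H$ and $\lambda=128mB_H/(n\eps)$. The noise \eqref{eq:pure} satisfies \eqref{eq:noise} with probability at least $1-2\zeta/3$. On this event, if $f$ has a global minimizer within distance $R/4$ of $z$, then $\hat w$ is an $(\epsg,\epsH)$-2S of infinite radius, with
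\[
\epsg=\frac{224\,mB_HR}{n\eps},\qquad \epsH=\frac{224\,mB_H}{n\eps},\qquad
f(\hat w)-\min f\le\frac{512\,mB_HR^2}{n\eps}.
\]
\end{theorem}
\begin{proof}
We have $\|b\|=2\Delta_gY/\eps$, where $Y$ is a Gamma variable of shape $d$ and unit scale. Since $\E e^{Y/2}=2^d$, we get $\Pr(Y>2m)\le2^de^{-m}\le\zeta/3$. Also $\Pr(\xi>m)\le\zeta/3$. Outside these events, the bound $\Delta_g\le4B_HR/n$ gives
\[
\|b\|\le\frac{16mB_HR}{n\eps}=\frac{\lambda R}{8},\qquad
\frac{2\Delta_H}{\eps}\xi\le\frac{4mB_H}{n\eps}\le\frac\lambda2 .
\]
Now apply Lemma~\ref{lem:output}.
\end{proof}

\begin{remark}
The regularizer may be the indicator of any nonempty compact set, such as bounded sparse vectors or bounded low-rank matrices. A suitable center and radius are then known in advance.
\end{remark}

\subsection{Gaussian Noise for Low-Rank Losses}
Under Assumption~\ref{as:rank}, one record needs to be convexified in only a few directions. We use the symmetric Gaussian matrix that \cite{GW} adds to each Hessian, but add it once, to the objective. Let $L=\log(2/\delta)$. Let $E$ be symmetric, with independent $N(0,\sigma_H^2)$ entries $E_{ij}$ for $i\le j$. Set
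\begin{equation}\label{eq:gauss}
Q=\tfrac54\lambda I+E,\quad b\sim N(0,\sigma_g^2I),\quad
\sigma_H=\frac{5\Delta_H\sqrt{kL}}{\eps},\quad
\sigma_g=\frac{5\Delta_g\sqrt{k+L}}{\eps}.
\end{equation}

\begin{theorem}
Let $\eps,\delta\in(0,1]$. Under Assumption~\ref{as:rank}, Algorithm~\ref{alg:op} with noise \eqref{eq:gauss} is $(\eps,\delta)$-DP.
\end{theorem}
\begin{proof}
Take $z=0$ and $D,D',x,x'$ as before. Let $P$ be the orthogonal projector onto $V_x+V_{x'}$, which has rank at most $2k$. The function
\[
\phi(w)=\frac{\ell(w,x')-\ell(w,x)}{n}+\frac{\Delta_H}{2}w^TPw
\]
is convex. On the ball, its gradient lies in the range of $P$ and has norm at most $\Delta_g$. Adding $\phi$ turns the objective for $(D,E)$ into the objective for $(D',E+\Delta_HP)$.

Let $p$ and $q$ be the densities of $b$ and $E$. By Gaussian concentration,
$\|Pb\|\le\sigma_g(\sqrt{2k}+\sqrt{2L})\le2\sigma_g\sqrt{k+L}$ except with probability $\delta/2$. In that case, simultaneously for all $y$ in the range of $P$ with $\|y\|\le\Delta_g$,
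\[
\log\frac{p(b)}{p(b+y)}=\frac{2b^Ty+\|y\|^2}{2\sigma_g^2}\le\frac{2\eps}5+\frac{\eps^2}{50}\le\frac\eps2 .
\]
Next, $\log(q(E)/q(E+\Delta_HP))$ is normal with mean $a^2/2$ and variance $a^2$, for some $0\le a\le\Delta_H\sqrt{2k}/\sigma_H$. Except with probability $\delta/2$, it is at most
\[
a\sqrt{2L}+\frac{a^2}{2}\le\frac{2\eps}{5}+\frac{\eps^2}{25L}\le\frac\eps2 .
\]
Writing $w$ for the output on $(D,E,b)$, we obtain
\[
\Pr\nolimits_D(\hat w\in A)\le\delta+e^\eps\int q(E+\Delta_HP)\int1_A(w)\,p(b+\nabla\phi(w))\,db\,dE .
\]
By Lemma~\ref{lem:key}, the inner integral is at most the probability of $A$ on $D'$ given the matrix $E+\Delta_HP$. The right side is therefore at most $\delta+e^\eps\Pr_{D'}(\hat w\in A)$.
\end{proof}

\begin{theorem}[Accuracy of the Gaussian algorithm]
There is a universal constant $C$ with the following property. Let $R\ge B_g/B_H$, suppose $f$ has a global minimizer within distance $R/4$ of $z$, and use \eqref{eq:gauss} with
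\[
\lambda=\frac{CB_H\sqrt{mk\log(2/\delta)}}{n\eps}.
\]
With probability at least $1-\zeta$, the output is a $(2\lambda R,2\lambda)$-2S of infinite radius, and its excess risk is at most $4\lambda R^2$.
\end{theorem}
\begin{proof}
With probability at least $1-\zeta/3$, we have $\|b\|\le2\sigma_g\sqrt m$. For a universal $C'$, we have $\|E\|\le C'\sigma_H(\sqrt d+t)$ with probability at least $1-4e^{-t^2}$ \cite[Corollary~4.4.8]{Ver}. Take $t^2=\log(12/\zeta)$. Since $\Delta_g\le4B_HR/n$ and $k+L\le3kL$, a large enough $C$ gives $\|b\|\le\lambda R/8$ and $\|E\|\le\lambda/4$. Lemma~\ref{lem:output} applies.
\end{proof}

\begin{remark}
Take $\ell(w,x)=-x^Tw$, $r(w)=B_H\|w\|^2/2$, and $R=4B_g/B_H$. The gradient norm is then the error of a mean estimate. So for $k=1$, the gradient bound has the optimal order of private mean estimation \cite{SU}, and could not be improved by assuming convexity.
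\end{remark}

\subsection{Two-phase Algorithm}
A bounded loss may have no minimizer, or only distant ones. Lemma~\ref{lem:output} needs just a center with a small gap, and a first phase can find one privately. As in \cite{LUW}, this phase is an exponential mechanism \cite{MT}. We apply it to the Moreau envelope in place of $f$, which avoids any dependence on a diameter or a net size.

\begin{algorithm}[!htb]
\caption{Two-phase algorithm for bounded losses}\label{alg:two}
\begin{algorithmic}
\State Set $R=\sqrt{2B/B_H}$, \ $\lambda=256mB_H/(n\eps)$, \ $\beta=n\eps/(4B)$
\State Set $\tilde f=f+\omega$, where $\omega(w)=\frac14\lambda R\sqrt{R^2+\|w\|^2}$
\State Sample $z$ with density proportional to $\exp(-\beta\tilde e_{2\lambda}(z))$ \Comment{$\tilde e$ is the envelope of $\tilde f$}
\State \textbf{return} the output of Algorithm~\ref{alg:op} on $\tilde f$, using \eqref{eq:pure} with $\eps/2$ and $B_g=\sqrt{2BB_H}$
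\end{algorithmic}
\end{algorithm}

The public term $\omega$ makes $\tilde f$, and hence each of its envelopes, grow at least linearly. The density of $z$ is therefore well defined.

\begin{lemma}\label{lem:center}
In Algorithm~\ref{alg:two}, the gap $\tilde\gamma_\lambda$ of $\tilde f$ satisfies $\E\exp(\beta\tilde\gamma_\lambda(z))\le4^d$.
\end{lemma}

\begin{theorem}[Sample complexity of the two-phase algorithm]\label{thm:main}
Under Assumption~\ref{as:bounded}, Algorithm~\ref{alg:two} is $\eps$-DP. Suppose
\[
n\ge n_{\min}:=725\,\frac{d+\log(3/\zeta)}{\eps}\max\left(\frac{\sqrt{BB_H}}{\epsg},\frac{B_H}{\epsH}\right).
\]
Then, with probability at least $1-\zeta$, it returns an $(\epsg,\epsH)$-2S of $f$ of infinite radius.
\end{theorem}
\begin{proof}
Replacing a record changes $\tilde f$, and hence $\tilde e_{2\lambda}$, by at most $B/n$ at every point. The density of $z$ thus changes by a factor of at most $e^{2\beta B/n}=e^{\eps/2}$. Theorem~\ref{thm:pure} and composition give $\eps$-DP.

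By Lemma~\ref{lem:center} and Markov's inequality, except with probability $4^de^{-2m}\le\zeta/3$,
\[
\tilde\gamma_\lambda(z)\le\frac{2m}{\beta}=\frac{8mB}{n\eps}\le\frac{\lambda R^2}{16}.
\]
Since $R=B_g/B_H$, Theorem~\ref{thm:basic} gives \eqref{eq:noise} except with probability $2\zeta/3$. By Lemma~\ref{lem:output}, the output is then a $(\frac74\lambda R,\frac74\lambda)$-2S of $\tilde f$ of infinite radius.

We have $\|\nabla\omega\|\le\lambda R/4$ and $\nabla^2\omega\preceq\frac\lambda4I$, so
\[
\omega(v)\le\omega(\hat w)+\nabla\omega(\hat w)^T(v-\hat w)+\frac\lambda8\|v-\hat w\|^2 .
\]
Subtracting this from \eqref{eq:2s} for $\tilde f$ shows that $\hat w$ is a $(2\lambda R,2\lambda)$-2S of $f$ of infinite radius. Finally, $n\ge n_{\min}$ gives $2\lambda R\le\epsg$ and $2\lambda\le\epsH$, because $512\sqrt2<725$.
\end{proof}

\subsection{Discussion: Population Risk and Computation}
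Arguments based on uniform convergence of Hessians need a modulus of continuity. Privacy lets us pass to the population risk without one, by the standard stability argument.

\begin{corollary}
Let Assumption~\ref{as:bounded} hold with $r=0$, let the records be i.i.d., and put $\bar f(w)=\E\ell(w,x)$. Run Algorithm~\ref{alg:two} with $\zeta=1/n$ and privacy parameter $\eps'=\min(\eps,\sqrt{m/n})$. With $\kappa=\sqrt{m/n}+m/(n\eps)$,
\[
\E\|\nabla\bar f(\hat w)\|=O(\kappa\sqrt{BB_H}),\qquad
\E\max\big(0,-\lambda_{\min}(\nabla^2\bar f(\hat w))\big)=O(\kappa B_H).
\]
\end{corollary}
\begin{proof}
Let $x'$ be a fresh sample. By privacy, the laws of $(\hat w,x_i)$ and $(\hat w,x')$ are within total variation distance $\eps'$. Let $v(w)$ be a measurably chosen unit bottom eigenvector of $\nabla^2\bar f(w)$ if that matrix has a negative eigenvalue, and $0$ otherwise. Compare the expectations of $-v(w)^T\nabla^2\ell(w,x)v(w)$ under the two laws, and average over $i$. The expected negative curvature of $\bar f$ then exceeds that of $f$ by at most $2\eps'B_H$. By Theorem~\ref{thm:main}, the latter is $O(mB_H/(n\eps'))+\zeta B_H$. For the gradient, apply the same argument to $v(w)^T\nabla\ell(w,x)$, with $v(w)$ the unit vector along $\nabla\bar f(w)$, or $0$ if that gradient vanishes.
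\end{proof}

Our algorithms are not polynomial-time in general. Privacy requires an exact global minimizer in Algorithm~\ref{alg:op}, and Algorithm~\ref{alg:two} also requires a sampling step. For solutions of positive radius, exponential cost is unavoidable even without privacy (Remark~\ref{rem:bump}).

\section{Lower Bounds}\label{sec:lower}
In this section $r=0$, the losses satisfy Assumptions~\ref{as:main} and~\ref{as:bounded}, and $\perp$ is a record with zero loss. An algorithm \emph{solves} a problem if it succeeds with probability at least $7/8$ on every dataset of size $n$. Its running time is unrestricted. The first bound is a packing argument in the style of \cite{HT}, and applies to the usual solution concept.

\begin{theorem}
Suppose $\eps\le1/5$ and $a:=5\min(\epsg/\sqrt{BB_H},\epsH/B_H)\le1$. There is a loss for which every $\eps$-DP algorithm that solves the $(\epsg,\epsH)$-2S problem has
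\[
n\ge\frac{d}{40\eps}\max\left(\frac{\sqrt{BB_H}}{\epsg},\frac{B_H}{\epsH}\right).
\]
\end{theorem}
\begin{proof}
Let $\nu=\sqrt{2dB_H/B}$. For $\theta\in[0,2\pi)^d$, define
\[
\ell(w,\theta)=\frac{B}{2d}\sum_{j=1}^d(1+\cos t_j),\qquad t_j=\nu w_j-\theta_j .
\]
This loss lies in $[0,B]$ and has Hessian $-B_H\operatorname{diag}(\cos t_j)$. Let $D_\theta$ contain $s=\lceil an\rceil$ copies of $\theta$ and $n-s$ copies of $\perp$. Let $S_\theta$ be its set of solutions.

Fix $w$ and draw $\theta$ uniformly, so that the $t_j$ are independent uniform phases. We claim $\Pr(w\in S_\theta)\le(2/3)^d$. If $a=5\epsH/B_H$, the curvature condition forces $\cos t_j\le1/2$ for all $j$, which proves the claim. Otherwise, the identity
\[
\|\nabla f(w)\|^2=\frac{s^2}{n^2}\,\frac{BB_H}{2d}\sum_j\sin^2t_j
\]
shows that the gradient condition forces $\sum_j\sin^2t_j\le2d/25$. We have $\E e^{-4\sin^2t_j}\le\int_0^1e^{-4y^2}dy\le\sqrt\pi/4$. So this event has probability at most $(e^{8/25}\sqrt\pi/4)^d\le(2/3)^d$.

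Run the algorithm on $n$ copies of $\perp$. By group privacy, its output lies in each $S_\theta$ with probability at least $\frac78e^{-s\eps}$. Averaging over $\theta$ gives $\frac78e^{-s\eps}\le(2/3)^d$, so $s\ge d/(4\eps)>1$. Therefore $an>s-1\ge s/2\ge d/(8\eps)$.
\end{proof}

The second bound allows $\delta>0$. Private selection is known to be an obstacle to global nonconvex minimization \cite{GTU}. We place a copy of a selection problem in every small ball, so that a local solution cannot avoid it.

\begin{theorem}\label{thm:approx}
Let $\rho>0$ and $\epsg>0$ be arbitrary. Suppose $\eps\le1$, $\delta\le\eps/50$, and $\epsH\le10^{-5}B_H$. There is a loss for which every $(\eps,\delta)$-DP algorithm that solves the $(\epsg,\epsH)$-2S problem of radius $\rho$ has
\[
n\ge10^{-5}\,\frac{dB_H}{\eps\,\epsH}.
\]
\end{theorem}
\begin{proof}
\emph{The loss.} Put $h=\min(\rho/28,\sqrt{8B/B_H})$ and $A=B_Hh^2/8\le B$. By comparing volumes, the ball of radius $4$ contains points $y_j$, $j\in\{0,1\}^d$, at mutual distance at least $2$. Let $\Gamma\subset\R^d$ be a maximal set with mutual distances at least $10$. Call $h(v+y_j)$, for $v\in\Gamma$, a \emph{site of type $j$}. Distinct sites are at least $2h$ apart. Every point of $\R^d$ is within $14h$ of a site of each type.

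The function $\chi(y)=\max(0,1-\|y\|^2)^4$ is $C^3$. With $u=\|y\|^2\le1$, its Hessian has eigenvalues $-8(1-u)^3$ and $8(1-u)^2(7u-1)$, so $\|\nabla^2\chi\|\le8$. Let $\chi_j(w)$ be the sum of $\chi((w-c)/h)$ over sites $c$ of type $j$. At most one bump is nonzero at any $w$. Let $J(w)$ be its type, or a fixed type if there is none. For $i\le d$ and $\sigma\in\{0,1\}$, define
\[
\ell(w,(i,\sigma))=A\Big(1-\sum_{j:\,j_i=\sigma}\chi_j(w)\Big).
\]
This loss lies in $[0,B]$ and its Hessian has norm at most $B_H$.

\emph{The datasets.} Let $s=\min(n,\lfloor1/\eps\rfloor)$ and $t=\min(d,\lfloor n/s\rfloor)$, so that $st\ge\frac12\min(n,d/\eps)$. For $\theta\in\{0,1\}^t$, let $D_\theta$ contain $s$ copies of $(i,\theta_i)$ for each $i\le t$, padded with $\perp$. Write $\operatorname{err}(j)=|\{i\le t:j_i\ne\theta_i\}|$. Then
\[
f(w)=\frac{As}{n}\Big(t-\sum_j(t-\operatorname{err}(j))\chi_j(w)\Big)\ge\frac{As}{n}\operatorname{err}(J(w)),
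\]
and $f$ vanishes at every site whose type has zero error.

\emph{A solution reveals $\theta$.} Suppose $w$ satisfies \eqref{eq:2s}. Let $v=g/\|g\|$, or any unit vector if $g=0$. Choose a zero-error site $c$ within $14h$ of $w+14hv$. Then $g^T(c-w)\ge0$ and $\|c-w\|\le28h\le\rho$. So \eqref{eq:2s} gives $f(w)\le392\epsH h^2$, and hence
\begin{equation}\label{eq:err}
\operatorname{err}(J(w))\le\frac{3136\,\epsH n}{B_Hs}.
\end{equation}

\emph{Privacy hides $\theta$.} Draw $\theta$ uniformly and let $\pi_i=\Pr(J(\hat w)_i\ne\theta_i)$. Flipping $\theta_i$ changes $s\le1/\eps$ records. Group privacy gives $1-\pi_i\le e\pi_i+es\delta$, and $s\delta\le1/50$, so $\pi_i\ge1/4$. Since \eqref{eq:err} holds with probability at least $7/8$,
\[
\frac14\le\frac18+\frac{3136\,\epsH n}{B_Hst},
\qquad\text{so}\qquad
n\ge\frac{B_H}{50176\,\epsH}\min(n,d/\eps).
\]
The factor in front of the minimum exceeds $1$, so the minimum must be $d/\eps$.
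\end{proof}

\begin{remark}\label{rem:bump}
The construction has three further consequences.
\begin{enumerate}
\item Its losses have $O(B_H/h)$-Lipschitz Hessians. Take $B_H=10^5\epsH$ and $\rho=C\epsH/M$ for a large constant $C$, with $B\ge B_H\rho^2$. Then $n\ge d/\eps$ is necessary even for $M$-Lipschitz Hessians. At radius $\epsH/M$ and fixed tolerances, $\tilde O(\sqrt d/\eps)$ samples suffice \cite{GLOT}.
\item The derivation of \eqref{eq:err} uses only $f(w)-\min f\le392\epsH h^2$, and a minimizer lies within $14h$ of every point. Taking $R=56h$ shows that the excess risk in Theorem~\ref{thm:basic} has the optimal order for $n\ge d/\eps$, even among $(\eps,\delta)$-DP algorithms.
\item For $f=A(1-\chi_j)$ with $j$ unknown, the same argument shows that a solution of radius $\rho$ identifies $j$. One evaluation of $f$ and its first two derivatives tests at most one type. Hence $\Omega(2^d)$ evaluations are needed.
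\end{enumerate}
\end{remark}

\section{Conclusion}
One random scalar extends objective perturbation from convex losses to all losses with bounded gradient and Hessian. The resulting algorithms find private second-order solutions with no Lipschitz condition on the Hessian. For bounded losses, their sample complexity is optimal up to a universal constant under pure DP.

Under $(\eps,\delta)$-DP, we have proved optimality of the curvature term only for solutions of positive radius. We do not know whether the usual condition can be met with $o(d)$ samples for general losses when $M$ is unbounded. When $M$ is moderate and $d$ is very large, the earlier polynomial-time methods use fewer samples for that weaker condition.

\appendix
\section{Brief Review of Differential Privacy}\label{app:dp}
Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
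\[
\Pr(\mathcal A(D)\in S)\le e^\eps\Pr(\mathcal A(D')\in S)+\delta
\]
for all neighbors $D,D'$ and measurable sets $S$. The case $\delta=0$ is called $\eps$-DP, or pure DP. We use two standard properties \cite{DR}.
\begin{itemize}
\item \emph{Composition.} Running an $\eps_1$-DP algorithm, and then an $\eps_2$-DP algorithm that may depend on its output, is $(\eps_1+\eps_2)$-DP.
\item \emph{Group privacy.} For datasets that differ in $s$ records, the defining inequality holds with $(s\eps,se^{s\eps}\delta)$ in place of $(\eps,\delta)$.
\end{itemize}

\section{Missing Proofs}\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:key}}
We use two classical results.
\begin{itemize}
\item \emph{Alexandrov's theorem} \cite[Theorem~14.25]{Vil}. Let $G:\R^d\to\R$ be convex. There is a Borel set $\Omega$ with null complement on which $G$ is differentiable, such that $\nabla G|_\Omega$ is differentiable relative to $\Omega$ at each point of $\Omega$. Its derivative is symmetric and positive semidefinite.
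\item \emph{The area formula} \cite[3.1.8 and 3.2.5]{Fed}. Let $\Omega$ be a Borel set with null complement. Let $T:\Omega\to\R^d$ be injective and differentiable relative to $\Omega$ at each point. Then $\int_\Omega H(T(b))|\det DT(b)|\,db\le\int H(c)\,dc$ for every Borel function $H\ge0$.
\end{itemize}

\begin{proof}
The function $u^*(b)=\max_w(b^Tw-u(w))$ is finite and convex. Let $\Omega$ be the set given by Alexandrov's theorem for $u^*$. Every maximizer is a subgradient of $u^*$ at $b$. Hence, for $b\in\Omega$, the minimizer of $u(w)-b^Tw$ is unique and $w_u(b)=\nabla u^*(b)$. Define
\[
T(b)=b+\nabla\phi(w_u(b)),\qquad b\in\Omega .
\]

\emph{$T$ preserves the minimizer.} Fix $b\in\Omega$ and put $w=w_u(b)$. We have
\[
u(v)+\phi(v)-T(b)^Tv=\big[u(v)-b^Tv\big]+\big[\phi(v)-\nabla\phi(w)^Tv\big].
\]
The first bracket is minimized only at $v=w$. The second is also minimized at $w$, by convexity. Thus $w_{u+\phi}(T(b))=w$. In particular, $T$ is injective, because $T(b)$ determines $w$ and then $b=T(b)-\nabla\phi(w)$.

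\emph{$T$ does not decrease volume.} Let $S\succeq0$ be the derivative of $\nabla u^*$ at $b$. The chain rule gives $DT(b)=I+\nabla^2\phi(w)S$. Therefore
\[
\det DT(b)=\det\big(I+S^{1/2}\nabla^2\phi(w)S^{1/2}\big)\ge1 .
\]

Now put $H(c)=\psi(w_{u+\phi}(c),c)$. The left side of the claimed inequality equals
\[
\int_\Omega H(T(b))\,db\le\int_\Omega H(T(b))\det DT(b)\,db\le\int H(c)\,dc . \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:output}}
\begin{proof}
Take $z=0$. By \eqref{eq:noise},
\[
|b^Tw|\le\frac\lambda8\|w\|^2+\frac{2\|b\|^2}{\lambda}\le\frac\lambda8\|w\|^2+\frac{\lambda R^2}{32}.
\]
Consequently, for every $w\in\R^d$,
\[
f(w)+\frac{3\lambda}8\|w\|^2-\frac{\lambda R^2}{32}\le F(w)\le f(w)+\lambda\|w\|^2+\frac{\lambda R^2}{32}.
\]
The upper bound gives $\inf F\le e_{2\lambda}(0)+\lambda R^2/32$. The lower bound gives
\[
F(w)\ge e_{\lambda/2}(0)+\frac\lambda8\|w\|^2-\frac{\lambda R^2}{32}.
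\]
So the lower semicontinuous function $F$ attains its infimum. By \eqref{eq:center}, $F(w)>\inf F$ whenever $\|w\|>R$. Hence $\hat w$ minimizes $F$ over all of $\R^d$. Expanding $F(v)\ge F(\hat w)$ gives
\[
f(v)\ge f(\hat w)+(b-Q\hat w)^T(v-\hat w)-\tfrac12(v-\hat w)^TQ(v-\hat w).
\]
Here $\|b-Q\hat w\|\le\frac{13}8\lambda R$ and $Q\preceq\frac32\lambda I$, which proves the first claim.

Suppose $w^*$ minimizes $f$ and $\|w^*\|\le R/4$. Then $e_{2\lambda}(0)\le f(w^*)+\lambda R^2/16$ and $e_{\lambda/2}(0)\ge f(w^*)$, so \eqref{eq:center} holds. Taking $v=w^*$ above, with $\|w^*-\hat w\|\le5R/4$, gives $f(\hat w)-f(w^*)\le4\lambda R^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:center}}
\begin{proof}
Let $Z(\mu)=\int\exp(-\beta\tilde e_\mu(z))\,dz$. The expectation in the lemma equals $Z(\lambda/2)/Z(2\lambda)$. Since
\[
Z(\mu)=\int_\R\beta e^{-\beta t}\operatorname{vol}\{\tilde e_\mu<t\}\,dt ,
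\]
it suffices to prove $\operatorname{vol}\{\tilde e_{\lambda/2}<t\}\le4^d\operatorname{vol}\{\tilde e_{2\lambda}<t\}$ for each $t$.

The set $\{\tilde e_{2\lambda}<t\}$ is the union, over $w$ with $\tilde f(w)<t$, of the open balls $U_w$ with center $w$ and radius $\sqrt{(t-\tilde f(w))/\lambda}$. The set $\{\tilde e_{\lambda/2}<t\}$ is the union of the concentric balls $2U_w$ with twice the radius.

Cover a compact subset $K$ of the latter set by finitely many balls $2U_w$. Go through the corresponding $U_w$ in order of decreasing radius, and keep each one that is disjoint from those already kept. Every $U_w$ in the list meets a kept ball $U_{w'}$ of at least the same radius, so $2U_w\subseteq4U_{w'}$. Therefore
\[
\operatorname{vol}K\le4^d\sum_{\text{kept}}\operatorname{vol}U_{w'}\le4^d\operatorname{vol}\{\tilde e_{2\lambda}<t\}.
\]
Taking the supremum over $K$ completes the proof.
\end{proof}

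\end{document}
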